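\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\A}{\mathcal A}

\title{\textbf{Optimal tests for ageing for stationary associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much ageing can be detected from a stationary associated sample when the covariances are only assumed to be summable. We first give necessary and sufficient conditions for distinguishing a distribution from the marginal of an associated sequence. They show that the Wasserstein distance takes over the role that the Hellinger distance has under independence. We then find the optimal separation rates in this distance for tests of exponentiality. They are $n^{-1/2}$ against IFR, IFRA and NBU alternatives, $n^{-1/2}(\log n)^{2/3}$ against DMRL, $n^{-1/2}\log n$ against NBUE, and $n^{-1/3}$ against HNBUE. We also obtain optimal tests for membership of these classes under association, a problem left open by Garg and Dewan. The rate is $n^{-1/2}$ for HNBUE and $n^{-1/3}$ for the other five classes. None of the tests needs knowledge of the dependence.
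\end{abstract}

\section{Introduction}

Tests of exponentiality against ageing are used to decide whether a component wears out, or whether a Markovian model for a queue is adequate. Lifetimes and service times are often positively dependent. In this paper we ask which departures from exponentiality can still be detected from such data, and by which tests. We begin with the ageing classes and the notion of dependence, and then turn to earlier work.

Let $F$ be a distribution on $[0,\infty)$ with survival function $\bar F$ and mean $0<\mu<\infty$. Put $\Pi(x)=\int_x^\infty\bar F(y)\,dy$. The words increasing and decreasing are meant in the weak sense.

\begin{definition}
A distribution $F$ with $F(0)=0$ is
\begin{itemize}
\item IFR (increasing failure rate) if $-\log\bar F$ is convex;
\item IFRA (increasing failure rate average) if $-x^{-1}\log\bar F(x)$ is increasing;
\item NBU (new better than used) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$;
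\item DMRL (decreasing mean residual life) if $\Pi/\bar F$ is decreasing on $\{\bar F>0\}$;
\item NBUE (new better than used in expectation) if $\Pi\le\mu\bar F$;
\item HNBUE (harmonic NBUE) if $\Pi(x)\le\mu e^{-x/\mu}$ for all $x\ge0$.
\end{itemize}
\end{definition}

Each class is scale invariant and contains the class $\mathcal E$ of exponential distributions. Moreover (see Lai and Xie (2006)),
\[
\text{IFR}\subset\text{IFRA}\subset\text{NBU}\subset\text{NBUE}\subset\text{HNBUE},
\qquad \text{IFR}\subset\text{DMRL}\subset\text{NBUE}.
\]

\begin{definition}[Esary, Proschan and Walkup (1967)]
A sequence $\{X_i,i\ge1\}$ is associated if $\Cov(f(X_1,\dots,X_n),g(X_1,\dots,X_n))\ge0$ for every $n$ and all bounded, coordinatewise increasing $f$ and $g$.
\end{definition}

Examples are independent sequences, moving minima, minification processes and lifetimes subject to common shocks. A stationary associated sequence satisfies the central limit theorem under the condition of Newman (1980),
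\begin{equation}\label{newman}
\sigma^2=\Var(X_1)+2\sum_{k\ge1}\Cov(X_1,X_{1+k})<\infty .
\end{equation}

Garg and Dewan (2018) studied the IFRA test of Deshpande (1983), the NBU test of Hollander and Proschan (1972) and the DMRL test of Ahmad (1992) for associated samples. Their limit theorem assumes $\sum_k\Cov(X_1,X_k)^{1/21}<\infty$, bounded observations and smooth joint densities. As stated, the last two assumptions exclude an exponential marginal. Their simulations, based on moving minima, show that dependence reduces the power. This leaves open whether the loss is a defect of these tests or is unavoidable. They also raised the problem of testing, under association, whether $F$ belongs to an ageing class. For independent data, tests of membership are given by Hall and Van Keilegom (2005), Durot (2008), Srivastava, Li and Sengupta (2012) and Lando and Legramanti (2023).

We answer both questions under \eqref{newman} alone. Theorem \ref{thm:criterion} shows that the relevant measure of separation is the Wasserstein distance
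\[
W(F,G)=\|\bar F-\bar G\|_1=\int_0^\infty|\bar F(x)-\bar G(x)|\,dx .
\]
Theorem \ref{thm:main} gives the optimal rate in this distance for twelve problems: each of the six classes as an alternative to exponentiality, and each as a null hypothesis. Under independence all twelve rates are $n^{-1/2}$, whereas under association four different rates occur. We know of no earlier lower bounds for tests of ageing under association.

Some of the ingredients have precedents. Distances between ageing distributions and the exponential were bounded in terms of the second moment by Brown and Ge (1984) and Daley (1988), and by a coupling method by Pek\"oz and R\"ollin (2011). The Wasserstein error of the empirical distribution was studied under $\alpha$-dependence by Dedecker and Merlev\`ede (2017). Lower bounds from perturbations with random signs are standard (Ingster and Suslina (2003)), and it is known that slowly varying components obstruct inference in time series (see P\"otscher (2002)). The difficulty here is to make such perturbations vary in time while the sequence stays stationary and associated. We do this with moving minima.

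Throughout, $\A$ is the set of laws $P$ of nonnegative stationary associated sequences with mean $\mu>0$ that satisfy \eqref{newman}. We put $\chi=\sigma^2/\mu^2$ and $\A_K=\{P\in\A:\chi\le K\}$. An i.i.d.\ exponential sequence has $\chi=1$. We write $F_0$ for the exponential distribution with mean one. A test is a measurable function $\phi_n$ of $X_1,\dots,X_n$ with values in $[0,1]$.

Section \ref{sec:criterion} contains the general criterion, and Section \ref{sec:tests} the tests for ageing and their optimality. Section \ref{sec:disc} discusses the scope of the results. All proofs are in Section \ref{sec:proofs}.

\section{Distinguishing two distributions under association}\label{sec:criterion}

Independent samples of size $n$ from $F$ and from $G_n$ are asymptotically indistinguishable if and only if $n$ times the squared Hellinger distance tends to $0$. They are perfectly distinguishable if and only if it tends to $\infty$ (Le Cam (1973)). The main result of this section is the corresponding criterion when the null hypothesis allows association.

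Let $F$ be any distribution on $[0,\infty)$ with finite variance, and let $\kappa>\Var(F)$. Let $\mathcal P(F,\kappa)$ consist of the laws of stationary associated sequences with marginal $F$ and $\sigma^2\le\kappa$. For distributions $G_n$ on $[0,\infty)$, the smallest sum of error probabilities is
\begin{equation}\label{risk}
\mathcal R_n=\inf_{\phi_n}\Big\{\sup_{P\in\mathcal P(F,\kappa)}E_P\phi_n+E_{G_n^{\otimes n}}(1-\phi_n)\Big\}.
\end{equation}
For $M>1$ define
\[
\Lambda_n(M)=n\,W(G_n,F)^2+n\sup_A\{G_n(A)-MF(A)\},
\]
where $A$ ranges over the Borel sets. The second term vanishes if $dG_n/dF\le M$.

\begin{theorem}\label{thm:criterion}
Suppose that the $G_n$ have bounded second moments. Then
\begin{itemize}
\item[(i)] $\mathcal R_n\to1$ if and only if $\Lambda_n(M)\to0$ for every $M>1$;
\item[(ii)] $\mathcal R_n\to0$ if and only if $\Lambda_n(M)\to\infty$ for every $M>1$.
\end{itemize}
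\end{theorem}

\begin{remark}
Let $F=F_0$, and let $G_n$ be $F_0$ shifted to the right by a guaranteed lifetime $\theta_n\to0$. Under independence the smallest observation detects the shift as soon as $n\theta_n\to\infty$. Here $\Lambda_n(M)=n\theta_n^2$ for large $n$. So a test that keeps its level under association has no power beyond that level when $\sqrt n\,\theta_n\to0$, however close $\kappa$ is to the value $1$ of the independent case.
\end{remark}

\section{Tests for ageing}\label{sec:tests}

The scale is unknown, so we let $F^*$ be the distribution of $X_1/\mu$ and put
\[
d(F,\mathcal H)=\inf_{G\in\mathcal H}W(F^*,G^*).
\]
Consider testing $F\in\mathcal H$ against $F\in\mathcal C\setminus\mathcal H$ at a level $0<\alpha<1/2$. Call a sequence of tests \emph{valid} if $\limsup_nE_P\phi_n\le\alpha$ for each fixed $P\in\A$ with marginal in $\mathcal H$. Its guaranteed power at distance $\varepsilon>0$ is
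\[
\pi_n(\varepsilon,K)=\inf\{E_P\phi_n:\ P\in\A_K\text{ has a marginal }F\in\mathcal C\text{ with }d(F,\mathcal H)\ge\varepsilon\},
\]
with $\inf\emptyset=1$.

\begin{definition}
The problem has separation rate $r_n$ if the following hold for every $\alpha$.
\begin{itemize}
\item[(R1)] There is a valid sequence of tests such that $\pi_n(\varepsilon_n,K)\to1$ for every $K$ and all $\varepsilon_n$ with $\varepsilon_n/r_n\to\infty$.
\item[(R2)] Every valid sequence of tests satisfies $\limsup_n\pi_n(\varepsilon_n,K)\le\alpha$ for every $K>1$ and all $\varepsilon_n$ with $\varepsilon_n/r_n\to0$.
\end{itemize}
\end{definition}

The following is our main theorem. In the last column the alternative consists of all distributions outside the class.

\begin{theorem}\label{thm:main}
For stationary associated sequences satisfying \eqref{newman}, the separation rates are as follows.
\begin{center}\normalfont
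\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Class & Exponentiality against the class & Membership of the class\\\hline
IFR, IFRA, NBU & $n^{-1/2}$ & $n^{-1/3}$\\
DMRL & $n^{-1/2}(\log n)^{2/3}$ & $n^{-1/3}$\\
NBUE & $n^{-1/2}\log n$ & $n^{-1/3}$\\
HNBUE & $n^{-1/3}$ & $n^{-1/2}$\\\hline
\end{tabular}
\end{center}
\end{theorem}

Validity is required only for each fixed sequence, and not uniformly. Hence (R2) also covers every test that is calibrated by variance estimation, subsampling or a bootstrap and is asymptotically correct under \eqref{newman}.

We now describe tests that attain these rates. Put $X_i^*=X_i/\bar X_n$, with $X_i^*=1$ if $\bar X_n=0$. Let $\bar F_n^*$ be the empirical survival function of $X_1^*,\dots,X_n^*$. To estimate long-run variances we use the block estimator of Peligrad and Suresh (1995), as did Garg and Dewan. For a Lipschitz function $f$ and $\ell=\lfloor n^{1/3}\rfloor$, let
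\[
\hat\sigma(f)=\frac{\sqrt{\pi/2}}{n-\ell+1}\sum_{j=0}^{n-\ell}\frac1{\sqrt\ell}
\Big|\sum_{i=j+1}^{j+\ell}\Big(f(X_i^*)-\frac1n\sum_{k=1}^nf(X_k^*)\Big)\Big| .
\]
Let $\hat\chi$ be $\hat\sigma(f)^2$ for $f(x)=x$.

\subsection{Testing exponentiality against IFR, IFRA and NBU alternatives}

We test $H_0:F\in\mathcal E$ against $H_1$: $F$ is NBU and not exponential. The statistic is
\[
\Gamma_n=\frac1{n^2}\sum_{i,j=1}^n\frac{3\min(X_i^*,X_j^*)-\max(X_i^*,X_j^*)}2=2\int_0^\infty\bar F_n^*(x)^2\,dx-1 .
\]
Its kernel is that of Ahmad (1992), extended continuously to tied observations. Equivalently, $\Gamma_n$ is one minus twice the Gini index of the sample; compare Hollander and Proschan (1975) and Gail and Gastwirth (1978). Let $g(x)=3-x-4e^{-x}$, and let $\sigma_g^2$ be the long-run variance of $\{g(X_i/\mu)\}$. It equals $1/3$ for i.i.d.\ exponential observations.

\emph{Rejection criterion}: Fix $c>0$, and let $z_{1-\alpha}$ be the standard normal quantile. Reject $H_0$ if
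\begin{equation}\label{ginitest}
\sqrt n\,\Gamma_n>z_{1-\alpha}\max\{\hat\sigma(g),c\}.
\end{equation}

\begin{theorem}\label{thm:gini}
If $P\in\A$ has an exponential marginal, then $\sqrt n\,\Gamma_n$ converges in law to $N(0,\sigma_g^2)$. The test \eqref{ginitest} is valid, and its size tends to $\alpha$ whenever $\sigma_g\ge c$. It satisfies (R1) against NBU alternatives with $r_n=n^{-1/2}$.
\end{theorem}

Together with Theorem \ref{thm:criterion}, this gives more than a minimax property. For NBU alternatives with bounded likelihood ratio, even knowing the alternative in advance does not improve the rate.

\begin{corollary}\label{cor:each}
Let $G_n$ be NBU distributions with mean one and $dG_n/dF_0\le M$ for some fixed $M>1$. Take $F=F_0$ and $\kappa>1$ in \eqref{risk}. If the sum of the error probabilities tends to zero for some sequence of tests, then it does so for a sequence of tests that reject for large $\Gamma_n$.
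\end{corollary}

\subsection{Testing exponentiality against DMRL, NBUE and HNBUE alternatives}

For $n\ge3$ put $\delta_n=\frac1{32}(\log n)^{-1/3}$ and $J_n=\lceil\delta_n^{-1}\log n\rceil$. Thus $J_n\asymp(\log n)^{4/3}$ and $J_n\delta_n^4\le1$. Besides $\|h\|_1$, we use two norms of an integrable function $h$ on $[0,\infty)$:
\[
\|h\|_*=\sup_{t\ge0}\Big|\int_t^\infty h\Big|,\qquad
\|h\|_{(n)}=\sum_{j=1}^{J_n}\Big|\int_{(j-1)\delta_n}^{j\delta_n}h\Big|+\sqrt{J_n}\,\|h\|_* .
\]
For independent data the first was used by Klar (2001). The statistics, and the functions $\beta_n$ that calibrate them, are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Alternative & Statistic $\Theta_n$ & $\beta_n(\chi)$\\\hline
DMRL & $\|\bar F_n^*-\bar F_0\|_{(n)}$ & $5\sqrt{J_n\chi/n}$\\
NBUE & $\|\bar F_n^*-\bar F_0\|_*$ & $3\sqrt{\chi/n}$\\
HNBUE & $\|\bar F_n^*-\bar F_0\|_1$ & $18(1+\chi)n^{-1/3}$\\\hline
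\end{tabular}
\end{center}

\emph{Rejection criterion}: Reject $H_0$ if
\begin{equation}\label{normtest}
\Theta_n>\beta_n(\hat\chi)/\alpha .
\end{equation}

\subsection{Testing membership of an ageing class}

We now test $H_0:F\in\mathcal H$ against $H_1:F\notin\mathcal H$. If $\mathcal H$ is IFR, IFRA, NBU, DMRL or NBUE, take
\[
\Theta_n=\inf_{G\in\mathcal H}\|\bar F_n^*-\bar G^*\|_1,\qquad\beta_n(\chi)=18(1+\chi)n^{-1/3}.
\]
If $\mathcal H$ is HNBUE, take
\[
\Theta_n=\sup_{t\ge0}\Big(\int_t^\infty\bar F_n^*-e^{-t}\Big),\qquad\beta_n(\chi)=3\sqrt{\chi/n}.
\]

\emph{Rejection criterion}: Reject $H_0$ if \eqref{normtest} holds.

\begin{theorem}\label{thm:norm}
Each of the tests \eqref{normtest} is valid and satisfies (R1) with the rate in Theorem \ref{thm:main}. If $\hat\chi$ is replaced by a constant $K$, the test has level $\alpha$ on $\A_K$ for every $n\ge3$.
\end{theorem}

\section{Discussion}\label{sec:disc}

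The four rates have a common explanation. An associated sample determines the integrals of $\bar F$ over disjoint intervals up to errors whose variances add up to order $1/n$. A perturbation made of $J$ bumps with independent signs can therefore be hidden if its $L^1$ norm is small compared with $\sqrt{J/n}$. The ageing class decides how large $J$ may be. It is bounded for NBU, and of order $(\log n)^{4/3}$ for DMRL and $(\log n)^2$ for NBUE. For HNBUE the only constraint is that the density stays nonnegative, which allows $J\asymp n^{1/3}$.

The results concern the whole class \eqref{newman}, and faster decay of the covariances may permit better rates. The polynomial loss in the membership problem is not confined to barely summable covariances; see Remark \ref{rem:poly}. The lower bounds that exceed $n^{-1/2}$ use dependent alternatives. We have not determined how much a valid test can gain when the alternative happens to be independent.

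The critical values in \eqref{normtest} come from Markov's inequality. They give the optimal rates but are very conservative, and we have not studied the tests by simulation. A sharper calibration, and the computation of the distance to each class, would be needed in practice.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

We use the following known facts.

\begin{lemma}[Esary, Proschan and Walkup (1967)]\label{lem:epw}
Increasing functions of independent, or of associated, random variables are associated.
\end{lemma}

This also holds for functions of countably many independent variables. One conditions on the first $m$ of them and applies martingale convergence.

\begin{lemma}[Newman (1980, 1984)]\label{lem:newman}
Let $\{X_i\}$ be stationary and associated, and let \eqref{newman} hold.
\begin{itemize}
\item[(i)] If $\varphi$ is $c$-Lipschitz in each coordinate, then $\Var\varphi(X_1,\dots,X_n)\le c^2\Var(\sum_{i\le n}X_i)\le c^2n\sigma^2$.
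\item[(ii)] If $f$ is $c$-Lipschitz, then $|\Cov(f(X_i),f(X_j))|\le c^2\Cov(X_i,X_j)$. Moreover, $n^{-1/2}\sum_{i\le n}(f(X_i)-Ef(X_1))$ converges in law to $N(0,\sigma_f^2)$, where $\sigma_f^2\ge0$ is the long-run variance of $\{f(X_i)\}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Newman and Wright (1981)]\label{lem:nw}
If $Y_1,\dots,Y_m$ are associated, centred and square integrable, then $E(\max_{k\le m}\sum_{i\le k}Y_i)^2\le\Var(\sum_{i\le m}Y_i)$.
\end{lemma}

We shall also use the elementary bound, for a bounded interval $I$,
\begin{equation}\label{cell}
\int_I|h|\le\Big|\int_Ih\Big|+|I|\,\Big(\sup_Ih-\inf_Ih\Big).
\end{equation}

\subsection{Proofs of main results}

We first prove the upper bounds of Section \ref{sec:tests}, and then Theorem \ref{thm:criterion} and the lower bounds. The tests are scale invariant, so in the upper bounds we may take $\mu=1$. Then
\begin{equation}\label{rescale}
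\frac1n\sum_{i=1}^n|X_i^*-X_i|=|\bar X_n-1|,\qquad E|\bar X_n-1|\le\sqrt{\chi/n}.
\end{equation}
Three lemmas are needed.

\begin{lemma}\label{lem:noise}
For $P\in\A$ with $\mu=1$,
\begin{gather*}
E\|\bar F_n^*-\bar F\|_*\le3\sqrt{\chi/n},\qquad
E\|\bar F_n^*-\bar F\|_{(n)}\le5\sqrt{J_n\chi/n},\\
E\|\bar F_n^*-\bar F\|_1\le18(1+\chi)n^{-1/3}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $F_n$ be the empirical distribution of $X_1,\dots,X_n$, and put $h=\bar F_n-\bar F$. By \eqref{rescale}, $E\|\bar F_n^*-\bar F_n\|_1\le\sqrt{\chi/n}$.

Take a finite partition of $[0,\infty)$ into intervals $I$. The variables $\int_Ih$ are centred increasing functions of the sample, and their sum is $\bar X_n-1$. They are associated, so their variances add up to at most $\chi/n$. By the Cauchy--Schwarz inequality, for any $J$ disjoint intervals,
\begin{equation}\label{cells}
E\sum_{j=1}^J\Big|\int_{I_j}h\Big|\le\sqrt{J\chi/n}.
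\end{equation}
Apply Lemma \ref{lem:nw} to the variables $\int_Ih$ and to their negatives, ordered from right to left, and refine the partition. This gives $E\|h\|_*^2\le2\chi/n$. The first two assertions follow.

For the third, let $J=\lceil n^{1/3}\rceil$ and $t_j=j/(J-j)$ for $0\le j<J$. The interval $I=[t_j,t_{j+1})$ has length at most $2(1+t_j)^2/J$. The oscillation of $h$ on it is at most $F_n(I)+F(I)$. So the last term in \eqref{cell} has expectation at most $4J^{-1}E[(1+X_1)^2;X_1\in I]$. On the remaining interval,
\[
E\int_{J-1}^\infty|h|\le2E(X_1-J+1)^+\le2J^{-1}E[(1+X_1)^2;X_1\ge J-1].
\]
Since $E(1+X_1)^2\le4+\chi$, we obtain
\[
E\|\bar F_n^*-\bar F\|_1\le\sqrt{\chi/n}+\sqrt{J\chi/n}+4(4+\chi)/J\le18(1+\chi)n^{-1/3}.\qedhere
\]
\end{proof}

The next lemma is a version of the consistency theorem of Peligrad and Suresh (1995). We include a proof because the data are rescaled.

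\begin{lemma}\label{lem:var}
Let $f$ be Lipschitz. For each $P\in\A$ with $\mu=1$, $\hat\sigma(f)\to\sigma_f$ in probability. Moreover, $E\hat\sigma(f)$ is bounded uniformly in $n$ and $P\in\A_K$.
\end{lemma}

\begin{proof}
We may assume that $f$ is $1$-Lipschitz. Define $s_n$ like $\sqrt{2/\pi}\,\hat\sigma(f)$, but with the summands $f(X_i)-Ef(X_1)$. Each index lies in at most $\ell$ blocks, so this expression is $(2\sqrt\ell/n)$-Lipschitz in each summand. By \eqref{rescale} and Lemma \ref{lem:newman}(i),
\[
E\big|\sqrt{2/\pi}\,\hat\sigma(f)-s_n\big|\le6\sqrt{\chi\ell/n},\qquad\Var(s_n)\le4\chi\ell/n.
\]
Finally, $Es_n=E|\ell^{-1/2}\sum_{i\le\ell}(f(X_i)-Ef(X_1))|\le\sqrt\chi$. This tends to $\sqrt{2/\pi}\,\sigma_f$ by Lemma \ref{lem:newman}(ii), since the normalized sums are bounded in $L^2$.
\end{proof}

The third lemma shows how ageing converts weak measures of distance into the Wasserstein distance. The first inequality in (ii) is also a consequence of the bound of Pek\"oz and R\"ollin (2011). Part (iv) is related to the duality for barycentric transport costs of Gozlan et al.\ (2017).

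\begin{lemma}\label{lem:shape}
Let $F$ have mean one. Put $h=\bar F-\bar F_0$, $R(x)=e^{-x}-\Pi(x)=-\int_x^\infty h$ and $\Delta=\|h\|_*$.
\begin{itemize}
\item[(i)] If $F$ is NBU, then $\|h\|_1\le10\big(1-2\int e^{-x}dF(x)\big)$.
\item[(ii)] If $F$ is NBUE, then $\|h\|_1\le2\int_0^\infty R\le2\Delta\log(e/\Delta)$.
\item[(iii)] If $F$ is DMRL, $0<\delta\le1/32$ and $J\in\mathbb N$, then
\[
\|h\|_1\le2\sum_{j=1}^J\Big|\int_{(j-1)\delta}^{j\delta}h\Big|+(8J\delta^2+10)\Delta+5e^{-J\delta}.
\]
In particular, $\|h\|_1\le18\|h\|_{(n)}+5/n$.
\item[(iv)] For every $F$, $d(F,\mathrm{HNBUE})\le2\sup_t(\Pi(t)-e^{-t})$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $F\ne F_0$, so that $\Delta>0$.

(i) Let $p=\int_0^\infty e^{-y}\bar F(y)\,dy=1-\int e^{-x}dF(x)$ and $H(x)=\int_0^\infty e^{-y}\bar F(x+y)\,dy$. The NBU property gives $D=p\bar F-H\ge0$. Since $\int H=1-p$, we have $\|D\|_1=2p-1$. Hence $p\ge1/2$, and Jensen's inequality gives $p\le1-e^{-1}<2/3$.

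Put $\lambda=(1-p)/p$. Then $H(0)=p$ and $H'=H-\bar F=-\lambda H-D/p$ almost everywhere. Solving this equation and using $\bar F=(H+D)/p$, we get
\[
\bar F(x)-e^{-\lambda x}=\frac{D(x)}p-\frac1{p^2}\int_0^xe^{-\lambda(x-y)}D(y)\,dy .
\]
Also $\int_0^\infty|e^{-\lambda x}-e^{-x}|\,dx=(2p-1)/(1-p)$. Therefore
\[
\|h\|_1\le(2p-1)\Big(\frac1p+\frac1{p(1-p)}+\frac1{1-p}\Big)\le10(2p-1).
\]

(ii) As $F$ is HNBUE, $0\le R(x)\le\min(\Delta,e^{-x})$. The NBUE property says that $h\ge-R$. Since $\int h=0$,
\[
\|h\|_1=2\int h^-\le2\int R\le2\int_0^\infty\min(\Delta,e^{-x})\,dx=2\Delta\log(e/\Delta).
\]

(iii) Again $0\le R\le\Delta$, and $\Pi(x)\ge(1-x)^+$ gives $\Delta\le1/e$. For $x\ge1$ we have $\bar F(x)\le\Pi(x-1)\le e^{1-x}$, and $\bar F(x)\le e^{1-x}$ is trivial for $x<1$. So $|h(x)|\le2e^{-x}$.

Let $x_1$ be the largest multiple of $\delta$ not exceeding $\min\{J\delta,\log(1/(2\Delta))\}$. Then $e^{-x_1}\le e^\delta(e^{-J\delta}+2\Delta)$, and $\Pi(x)\ge e^{-x}/2$ on $[0,x_1]$. For $x<y\le x_1$, the DMRL property gives
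\[
\bar F(x)-\bar F(y)\le\bar F(x)\,\frac{\Pi(x)-\Pi(y)}{\Pi(x)}\le\frac{\bar F(x)^2}{\Pi(x)}\,(y-x).
\]
Hence $h$ is Lipschitz on $[0,x_1]$, and almost everywhere there
\[
-h'\le\frac{(e^{-x}+h)^2}{e^{-x}-R}-e^{-x}=\frac{e^{-x}R+2e^{-x}h+h^2}{e^{-x}-R}\le2\Delta+8|h| .
\]
Since $h(0)=0$,
\[
\int_0^{x_1}|h'|=h(x_1)+2\int_0^{x_1}(h')^-\le2e^{-x_1}+4J\delta\Delta+16\|h\|_1 .
\]
Apply \eqref{cell} to the cells of length $\delta$ in $[0,x_1]$, and use $\int_{x_1}^\infty|h|\le2e^{-x_1}$. This gives
\[
\|h\|_1\le\sum_{j=1}^J\Big|\int_{(j-1)\delta}^{j\delta}h\Big|+4J\delta^2\Delta+16\delta\|h\|_1+2(1+\delta)e^\delta(e^{-J\delta}+2\Delta).
\]
The assertion follows because $16\delta\le1/2$ and $4(1+\delta)e^\delta\le5$. For the special case, use $J_n\delta_n^2\le\sqrt{J_n}$ and $J_n\delta_n\ge\log n$.

(iv) Let $\theta\ge0$ be the supremum, and let $X$ have distribution $F$. If $\theta=0$, then $F$ is HNBUE. If $\theta\ge\Pi(1)$, the point mass at $1$ is HNBUE and lies at distance $E|X-1|=2\Pi(1)\le2\theta$.

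Otherwise choose $0<s<1<t$ with $E(s-X)^+=E(X-t)^+=\theta$, and put $Y=\min\{\max(X,s),t\}$. Then $EY=1$ and $E|X-Y|=2\theta$. The function $E(Y-x)^+$ equals $1-x$ for $x\le s$, equals $\Pi(x)-\theta$ on $[s,t]$, and vanishes for $x\ge t$. It is therefore at most $e^{-x}$, so $Y$ is HNBUE.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gini}}]
Let $\hat h=\bar F_n^*-\bar F_0$ and $m_n=n^{-1}\sum_ie^{-X_i^*}$, the statistic used by Epps and Pulley (1986). Expanding the square in $\Gamma_n$ gives
\begin{equation}\label{gini}
\Gamma_n=2\int\hat h^2+2-4m_n .
\end{equation}
By \eqref{rescale} and Lemma \ref{lem:newman}, $E|m_n-Ee^{-X_1}|\le2\sqrt{\chi/n}$. If $F$ is NBU, Lemma \ref{lem:shape}(i) now gives
\begin{equation}\label{ginipower}
\Gamma_n\ge\tfrac15\,d(F,\mathcal E)-O_P(n^{-1/2}),
\end{equation}
uniformly on $\A_K$. By Lemma \ref{lem:var}, $\hat\sigma(g)$ is uniformly tight there. This proves the assertion about the power.

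Now let $F=F_0$. The function $\hat h(x)-x$ is decreasing, and $\hat h(x)\le x$. So if $|\hat h(x)|=s$, the integral of $\hat h$ over $[x-s,x]$ or over $[x,x+s]$, according to the sign of $\hat h(x)$, has absolute value at least $s^2/2$. Thus $\|\hat h\|_\infty\le2\|\hat h\|_*^{1/2}$. By Lemma \ref{lem:noise}, uniformly on $\A_K$,
\begin{equation}\label{quad}
\int\hat h^2\le2\|\hat h\|_*^{1/2}\|\hat h\|_1=O_P(n^{-7/12}).
\end{equation}
A Taylor expansion in $1/\bar X_n$, with $EX_1e^{-X_1}=1/4$, gives
\[
m_n=\frac1n\sum_ie^{-X_i}+\frac14(\bar X_n-1)+o_P(n^{-1/2}).
\]
Hence $\Gamma_n=n^{-1}\sum_ig(X_i)+o_P(n^{-1/2})$. The function $g$ is Lipschitz and $Eg(X_1)=0$. Lemmas \ref{lem:newman}(ii) and \ref{lem:var} give the remaining assertions.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:norm}}]
Let $\Theta(F)$ be the value of the statistic with $\bar F$ in place of $\bar F_n^*$. It vanishes under $H_0$. In each case the statistic is $1$-Lipschitz for the corresponding norm, so Lemma \ref{lem:noise} gives
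\[
E|\Theta_n-\Theta(F)|\le\beta_n(\chi).
\]
Markov's inequality proves the statement for a constant $K$. It also proves validity, because $\beta_n(\hat\chi)/\beta_n(\chi)\to1$ in probability when $\chi>0$. If $\chi=0$, the observations are constant and $\Theta_n=0$ under $H_0$.

On $\A_K$ the variable $\hat\chi$ is uniformly tight. So the power tends to one uniformly over alternatives for which $\inf\Theta(F)/\beta_n(1)\to\infty$. Let $d(F,\mathcal H)\ge\varepsilon_n$ with $\varepsilon_n/r_n\to\infty$.
\begin{itemize}
\item For the statistics based on $\|\cdot\|_1$, we have $\Theta(F)\ge\varepsilon_n$.
\item Against DMRL, $\Theta(F)\ge(\varepsilon_n-5/n)/18$ by Lemma \ref{lem:shape}(iii).
\item For membership of HNBUE, $\Theta(F)\ge\varepsilon_n/2$ by Lemma \ref{lem:shape}(iv).
\end{itemize}
In these cases $\beta_n(1)\asymp r_n$, which suffices. Against NBUE, Lemma \ref{lem:shape}(ii) shows that $\Theta(F)=O(n^{-1/2})$ along a subsequence would force $\varepsilon_n=O(n^{-1/2}\log n)$ along it. Hence $\sqrt n\inf\Theta(F)\to\infty$.
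\end{proof}

The lower bounds rest on the following construction. It produces a sequence with marginal $F$ whose first $n$ terms are exactly a mixture of samples from other stationary associated sequences.

\begin{lemma}\label{lem:hide}
For $j$ in a countable set, let $\psi_j$ be a function of constant sign on $[0,\infty)$, let $0<u_j<1$ and let $n_j\in\mathbb N$. Assume that $\sum_ju_j^{-2}\|\psi_j\|_1<\infty$ and that each set $\{j:n_j=n\}$ is finite. Assume also that the functions
\[
\bar F+\sum_jv_j\psi_j,\qquad v_j\in\{1,1-u_j^{-2}\},
\]
are survival functions with uniformly bounded second moments. Then there is a stationary associated law $P_0$ with marginal $F$ and
\begin{equation}\label{s0}
\sigma^2(P_0)\le\Var(F)+4\sum_jn_j(u_j^{-2}-1)\|\psi_j\|_1^2
\end{equation}
that has the following property for every $n$.

Let $B=(B_j:n_j=n)$ be independent Bernoulli variables with means $u_j$. For each value of $B$ there is a stationary associated law $P_B$ with marginal $F_B$ such that
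\begin{equation}\label{sB}
\bar F_B=\bar F+\sum_{j:\,n_j=n}(1-B_j/u_j)\psi_j,\qquad
\sigma^2(P_B)\le\Var(F_B)+4\sum_jn_ju_j^{-3}\|\psi_j\|_1^2,
\end{equation}
and every test based on $n$ observations satisfies
\begin{equation}\label{mix}
E_{P_0}\phi_n=E\big[E_{P_B}\phi_n\big].
\end{equation}
If $n_j=n$ and $B_j=0$ for all $j$, then $P_B$ is the law of an i.i.d.\ sequence.
\end{lemma}

\begin{proof}
Take independent variables $U_t$, uniform on $(0,1)$, and $\zeta_{js}$, Bernoulli with mean $u_j^{1/n_j}$. Define
\[
V_{jt}=1-u_j^{-2}\min_{t\le s<t+2n_j}\zeta_{js},\qquad
S_t=\bar F+\sum_jV_{jt}\psi_j,\qquad
X_t=\inf\{x\ge0:1-S_t(x)\ge U_t\}.
\]
Let $P_0$ be the law of this stationary sequence. All the $X_t$ are increasing in the $U$'s. They are all increasing in $\zeta_{js}$ if $\psi_j\le0$, and all decreasing in it if $\psi_j\ge0$. After changing the signs of the latter variables, Lemma \ref{lem:epw} shows that $\{X_t\}$ is associated. Its marginal is $F$, because $EV_{jt}=0$.

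Given the $\zeta$'s, the $X_t$ are independent with means $\int S_t$. Hence
\begin{equation}\label{cov}
\Cov(X_1,X_{1+k})=\sum_j\Cov(V_{j1},V_{j,1+k})\|\psi_j\|_1^2,\qquad k\ge1 .
\end{equation}
Here $\Var(V_{jt})=u_j^{-2}-1$, and the $j$th term vanishes for $k\ge2n_j$. This proves \eqref{s0}.

For $n_j=n$, put $B_j=\min_{n<s\le2n}\zeta_{js}$, which has mean $u_j$. Each of the windows defining $V_{j1},\dots,V_{jn}$ contains the indices $n+1,\dots,2n$. If $B_j=0$, then $V_{j1}=\dots=V_{jn}=1$. If $B_j=1$, these indices can be deleted. After the later indices are shifted down by $n$, the $t$th window becomes $t,\dots,t+n-1$. So, conditionally on $B_j$, the vector $(V_{j1},\dots,V_{jn})$ has the law of the first $n$ terms of the stationary sequence
\[
V'_{jt}=1-B_j\,u_j^{-2}\min_{t\le s<t+n}\zeta'_{js},
\]
where $\zeta'$ is an independent copy of $\zeta$ and $B_j$ is held fixed.

Define $P_B$ like $P_0$, with $V'_{jt}$ in place of $V_{jt}$ when $n_j=n$. It is stationary and associated by the same argument. Independence over $j$ gives \eqref{mix}. The sequence $V'_{jt}$ has mean $1-B_j/u_j$, variance at most $u_j^{-3}$, and zero covariance at lags $k\ge n$. This gives \eqref{sB}. If $B_j=0$, then $V'_{jt}$ is constant, which gives the last assertion.
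\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:criterion}}]
Let $m$ bound the second moments. Write $G=G_n$ and $q=\sup_A\{G(A)-MF(A)\}$.

\emph{Lower bounds on $\mathcal R_n$.} Suppose that $q\le1/2$. Write $G=(1-q)G'+qG''$ with probability measures $G'$ and $G''$, where $(1-q)G'$ is the minimum of the measures $G$ and $MF$. The Cauchy--Schwarz inequality gives
\[
W(G,G')\le q\int x\,dG'+q\int x\,dG''\le3\sqrt{mq}.
\]
So $nW(G',F)^2\le C\Lambda_n(M)$, with $C=2+18m$.

Put $D=\bar G'-\bar F$, $\psi_1=\max(D,0)$ and $\psi_2=\min(D,0)$. Suppose that $0<u<1$ satisfies
\begin{equation}\label{ucond}
(1-u^2)M\le1-q,\qquad4C(u^{-2}-1)\Lambda_n(M)\le\kappa-\Var(F).
\end{equation}
By the first condition, $u^{-2}(F-(1-u^2)G')$ is a probability measure. Thus $\bar F+D$ and $\bar F+(1-u^{-2})D$ are survival functions. So are their pointwise maximum and minimum. These are the four functions $\bar F+v_1\psi_1+v_2\psi_2$ in Lemma \ref{lem:hide}, with $u_1=u_2=u$ and $n_1=n_2=n$.

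By \eqref{s0} and \eqref{ucond}, the lemma gives $P_0\in\mathcal P(F,\kappa)$. Keeping only $B=(0,0)$ in \eqref{mix}, we get $E_{P_0}\phi_n\ge(1-u)^2E_{G'^{\otimes n}}\phi_n$. Also $G^{\otimes n}\ge(1-q)^nG'^{\otimes n}$. Therefore
\begin{equation}\label{risklower}
\mathcal R_n\ge\min\{(1-u)^2,(1-q)^n\}.
\end{equation}

Suppose that $\Lambda_n(M)\to0$ for all $M>1$. Fix $u$, and take $M>1$ with $(1-u^2)M<1$. Then $nq\to0$, and \eqref{ucond} holds for large $n$. So $\liminf\mathcal R_n\ge(1-u)^2$, and letting $u\to0$ gives $\mathcal R_n\to1$.

Suppose instead that $\Lambda_n(M)$ is bounded along a subsequence, for some $M$. Along it $nq$ is bounded, and \eqref{ucond} eventually holds for a fixed $u$ close to $1$. By \eqref{risklower}, $\mathcal R_n$ does not tend to $0$.

\emph{Upper bounds on $\mathcal R_n$.} Let $\lambda=\Lambda_n(M)/2>0$ and $C'=\max(1,m,\kappa)$. If $nW(G,F)^2\ge\lambda$, put
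\[
f(x)=\int_0^x\operatorname{sign}(\bar G-\bar F),\qquad
Y=\frac{n^{-1}\sum_if(X_i)-\int f\,dF}{W(G,F)} .
\]
Otherwise $nq\ge\lambda$. In that case take a set $A$ attaining $q$, and put $Y=\#\{i\le n:X_i\in A\}/(nG(A))$. Under $G^{\otimes n}$, in both cases, $EY=1$ and $\Var(Y)\le C'/\lambda$. Under any null law, $EY=0$ and $EY^2\le C'/\lambda$ in the first case, by Lemma \ref{lem:newman}. In the second case $Y\ge0$ and $EY\le1/M$.

The test that rejects for $Y>1/2$ shows that $\mathcal R_n\le2/M+8C'/\lambda$. Hence $\mathcal R_n\to0$ if $\Lambda_n(M)\to\infty$ for all $M$.

Finally, suppose that $\lambda\ge c>0$ along a subsequence, for some $M$. Let $Y_N$ be $Y$ clipped to $[-N,N]$. Then $Y-Y^2/N\le Y_N\le Y+(Y^-)^2/N$. For a sufficiently large fixed $N$, the mean of $Y_N$ under $G^{\otimes n}$ therefore exceeds every null mean by at least $(1-1/M)/2$. The test $1/2+Y_N/(2N)$ gives $\mathcal R_n\le1-(1-1/M)/(4N)$ along the subsequence. This proves the last of the four implications.
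\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:each}}]
Here $\Lambda_n(M)=nW(G_n,F_0)^2$, and this tends to infinity by Theorem \ref{thm:criterion}(ii). By \eqref{gini} and \eqref{quad}, $\Gamma_n=O_P(n^{-1/2})$ uniformly on $\mathcal P(F_0,\kappa)$. In view of \eqref{ginipower}, it suffices to reject when $\Gamma_n>W(G_n,F_0)/10$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Theorems \ref{thm:gini} and \ref{thm:norm} give (R1). To prove (R2), fix a valid sequence of tests, $K>1$ and $\varepsilon_n=o(r_n)$.

\emph{Step 1: the rates $n^{-1/2}$.} Let $G_k$ be the gamma distribution with shape $k$ and mean one. The function $\int e^{-x}dG_k=(1+1/k)^{-k}$ equals $1/2$ at $k=1$ and has a negative derivative there. Every HNBUE distribution $F$ with mean one has $\int e^{-x}dF=\int e^{-x}\Pi(x)\,dx\le1/2$. Since $e^{-x}$ is $1$-Lipschitz, there is $c>0$ such that, for small $\theta>0$,
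\[
d(G_{1+\theta},\mathcal E)\ge c\theta,\qquad d(G_{1-\theta},\mathrm{HNBUE})\ge c\theta .
\]
Moreover, $G_{1+\theta}$ is IFR, and the Hellinger distance of $G_{1\pm\theta}$ from $F_0$ is $O(\theta)$. For $\theta=\varepsilon_n/c=o(n^{-1/2})$, the total variation distance between $G_{1\pm\theta}^{\otimes n}$ and $F_0^{\otimes n}$ tends to zero. The corresponding i.i.d.\ laws eventually lie in $\A_K$. This proves (R2) for all entries equal to $n^{-1/2}$.

\emph{Step 2: the perturbations.} The other entries follow from three cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
Case & $r_n$ & $L$ & $J$\\\hline
DMRL & $n^{-1/2}(\log n)^{2/3}$ & $\frac14\log n$ & $\lfloor L^{4/3}\rfloor$\\
NBUE & $n^{-1/2}\log n$ & $\frac14\log n$ & $\lfloor L^2\rfloor$\\
HNBUE & $n^{-1/3}$ & $1$ & $\lfloor n^{1/3}\rfloor$\\\hline
\end{tabular}
\end{center}
In each case $r_n\asymp\sqrt{J/n}$. From now on $n$ is large. Put
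\[
\eta=\eta_n=\max\{(\varepsilon_n/r_n)^{1/4},(\log n)^{-1/2}\},\qquad b=\eta^2n^{-1/2},\qquad a=\eta b/\sqrt J,
\]
and $\delta=L/J$, $N=1+L$, $T=2\log n$. Then $\eta\to0$ and
\begin{equation}\label{sizes}
aJ\asymp\eta^3r_n,\qquad\varepsilon_n=o(aJ),\qquad b=o(aJ).
\end{equation}

Let $\tau(x)=4(\min\{x,1-x\})^+$, a tent function on $[0,1]$ with integral one. For $1\le j\le J$ let
\[
\psi_j(x)=\frac a\delta\,\tau\Big(\frac{x-1}\delta-j+1\Big),\qquad u_j=\frac12 .
\]
These tents lie side by side on $[1,N]$, and each has integral $a$. Let $u_0=\eta$ and
\[
\psi_0(x)=\begin{cases}-b\min\{(x-N)^+,T\}\,e^{-(x-N)}&\text{in the DMRL and NBUE cases},\\
b\,\tau(x)&\text{in the HNBUE case}.\end{cases}
\]
All these functions are Lipschitz, have constant sign, and vanish at $0$ and at infinity. Since $\|\psi_0\|_1\le b$,
\[
C_n:=n\sum_{j=0}^Ju_j^{-3}\|\psi_j\|_1^2\le\eta+8\eta^6\to0 .
\]
For $j\ge1$ we have
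\begin{equation}\label{tents}
|\psi_j|\le2\eta b\sqrt J/L,\qquad|\psi_j'|\le4\eta bJ^{3/2}/L^2 .
\end{equation}
It follows that
\[
A_n:=\operatorname*{ess\,sup}_{x\ge0}\ e^x\sum_{j=0}^Ju_j^{-2}|\psi_j'(x)|\to0 .
\]
Indeed, $A_n=O(n^{-1/4}\log n)$ in the first two cases, where $e^N=en^{1/4}$, and $A_n=O(\eta^3+n^{-1/2})$ in the third.

\emph{Step 3: a single null sequence.} Choose $0<\gamma<1$ with $1+5\gamma<K$. Every infinite set of positive integers has an infinite subset $\mathcal N$ with $\sum_{n\in\mathcal N}(A_n+C_n)\le\gamma$. Apply Lemma \ref{lem:hide} with $F=F_0$ to the union, over $n\in\mathcal N$, of the families of Step 2. The members of the $n$th family are given $n_j=n$.

The hypotheses hold, because each function $\bar F_0+\sum v_j\psi_j$ is the survival function of a density between $(1-\gamma)e^{-x}$ and $(1+\gamma)e^{-x}$. The densities of the $F_B$ obey the same bounds, so $\Var(F_B)\le\int(x-1)^2dF_B\le1+\gamma$. Thus $P_0$ has marginal $F_0$, and $P_0$ and all the $P_B$ have $\sigma^2\le1+5\gamma$.

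Fix $n\in\mathcal N$, and return to the notation of Step 2 for the $n$th family. The variables $\xi_j=1-2B_j$, $1\le j\le J$, are independent fair signs. Put $w=\sum_{j=1}^J\xi_j\psi_j$. Call $B$ \emph{good} if
\[
B_0=0,\qquad\|w\|_*\le b/4,\qquad\#\{j:\xi_j=-1\}\ge J/3 .
\]
We have $\|w\|_*=a\max_j|\xi_j+\dots+\xi_J|$. By Kolmogorov's inequality the second condition fails with probability at most $16Ja^2/b^2=16\eta^2$. Hence $B$ is good with probability tending to one. For good $B$,
\[
\bar F_B=\bar F_0+h,\qquad h=\psi_0+w .
\]
In Steps 4 and 5, $B$ is good.

\emph{Step 4: the DMRL and NBUE cases.} Let $\tilde P_B$ be the law of $\{\min(X_i,T)\}$ under $P_B$, and let $\tilde F_B$ be its marginal. By Lemmas \ref{lem:epw} and \ref{lem:newman}, it is stationary and associated with $\sigma^2\le1+5\gamma$. The truncation changes the first $n$ observations with probability at most $2ne^{-T}=2/n$.

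On $[0,T)$ the survival function of $\tilde F_B$ is $e^{-x}+h(x)$. Its integrated survival function is
\[
\Pi(x)=e^{-x}-R(x),\qquad R(x)=e^{-T}-\int_x^Th .
\]
Let $\rho=e^{-T}\{1-b(1+T-N)e^N\}$, which lies in $[0,n^{-2}]$. With $y=x-N$, direct integration gives
\begin{equation}\label{Rform}
\begin{aligned}
h&=w,& R&=\rho+b-\textstyle\int_x^\infty w&&\text{on }[0,N],\\
h&=-bye^{-y},& R&=\rho+b(1+y)e^{-y}&&\text{on }[N,T].
\end{aligned}
\end{equation}
In particular, $\rho+3b/4\le R\le\rho+5b/4$ on $[0,N]$. So the mean $\mu=1-R(0)$ lies in $[1-2b,1]$.

In the DMRL case, \eqref{tents} gives $|w|\le2\eta b$ and $|w'|\le4\eta b$. The function $e^xR$ has a Lipschitz derivative on $[0,T]$, and $(e^xR)''=e^x(R+2h+h')$. By \eqref{Rform},
\[
R+2h+h'\ge3b/4-8\eta b\ge0\ \text{ on }[0,N],\qquad R+2h+h'=\rho\ge0\ \text{ on }[N,T].
\]
So $1-e^xR$ is concave, and $\Pi=e^{-x}(1-e^xR)$ is log-concave on $[0,T)$. This says that $\tilde F_B$ is DMRL.

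In the NBUE case, $|w|\le2\eta b$ still holds. The NBUE inequality on $[0,T)$ is equivalent to
\[
R(x)+\mu h(x)\ge R(0)e^{-x}.
\]
On $[0,1]$ the left side equals $R(0)$. On $[1,N]$ it is at least $\rho+3b/4-2\eta b\ge(\rho+5b/4)/e$. On $[N,T)$ it is at least $R+h=\rho+be^{-y}\ge(\rho+5b/4)e^{-x}$. So $\tilde F_B$ is NBUE.

Rescaling a distribution to mean one moves it by $|\mu-1|$ in the distance $W$. In both cases, therefore,
\[
d(\tilde F_B,\mathcal E)\ge\|w\|_1-2b=aJ-2b\ge\varepsilon_n,
\]
by \eqref{sizes}. Since $\mu\to1$, we also have $\tilde P_B\in\A_K$.

\emph{Step 5: the HNBUE case and the membership problems.} Here $F_B$ has mean $\mu=1+\nu$, where $\nu=\int h\in[3b/4,5b/4]$. Thus $P_B\in\A_K$. The function $\mu\mapsto\mu e^{-t/\mu}$ is convex, so $\mu e^{-t/\mu}\ge e^{-t}+\nu(1+t)e^{-t}$. To show that $F_B$ is HNBUE, it therefore suffices to check that
\[
\int_t^\infty h\le\nu(1+t)e^{-t}.
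\]
For $t\ge2$ the left side is zero. For $1\le t\le2$ it is at most $b/4\le3e^{-2}\nu$. For $t\le1$ the inequality follows from
\[
\int_0^th=b\int_0^t\tau\ge bt^2\ge\nu t^2/2\ge\nu\{1-(1+t)e^{-t}\}.
\]

We next show that $F_B$ is far from the whole NBUE class. The functional
\[
Q(G)=\int_1^2\Big(\int_x^\infty\bar G-\bar G(x)\Big)^+dx
\]
is $2$-Lipschitz for $W$, and it vanishes on NBUE distributions with mean one. On the other hand,
\[
Q(F_B)=\int_1^2\Big(\int_x^\infty w-w(x)\Big)^+dx\ge\int w^--\frac b4\ge\frac{aJ}3-\frac b4 .
\]
Consequently
\[
d(F_B,\mathrm{NBUE})\ge Q(F_B)/2-\nu\ge aJ/6-2b\ge\varepsilon_n .
\]
So $P_B$ is an alternative at distance at least $\varepsilon_n$ for the test of exponentiality against HNBUE. It is also one for the test of membership of each of the five classes contained in NBUE.

\emph{Step 6: conclusion.} By \eqref{mix} and Steps 4 and 5, for large $n\in\mathcal N$,
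\[
E_{P_0}\phi_n\ge\Pr(B\text{ is good})\,\{\pi_n(\varepsilon_n,K)-2/n\}.
\]
The law $P_0$ does not depend on $n$ and satisfies the null hypothesis. Validity gives $\limsup_{n\in\mathcal N}\pi_n(\varepsilon_n,K)\le\alpha$. Every infinite set of positive integers contains such a set $\mathcal N$, so (R2) follows.
\end{proof}

\begin{remark}\label{rem:poly}
Let $1<p<3/2$, and restrict both hypotheses to sequences with $\Cov(X_1,X_{1+k})\le\mu^2k^{-p}$ for all $k\ge1$. Then (R2) holds with $r_n=n^{-p/3}$ for the six problems whose rate in Theorem \ref{thm:main} is $n^{-1/3}$. So the rate $n^{-1/2}$ is still out of reach.

To see this, take $L=1$, $J=\lfloor n^{p/3}\rfloor$ and $b=\eta^2n^{-p/2}$ in the HNBUE case. In Step 3, require also that $\sum_{n\in\mathcal N}(\eta_n+8\eta_n^6)\le1/3$. By \eqref{cov}, the covariance at lag $k$ under $P_0$ or $P_B$ is at most $\sum_{n\in\mathcal N,\,2n>k}(\eta_n+8\eta_n^6)n^{-p}\le k^{-p}$. The means under $P_0$ and under $P_B$ for good $B$ are at least one. The rest of Steps 2, 3, 5 and 6 is unchanged.
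\end{remark}

\end{document}
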